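# Empirical Bayes with structured prior covariance: Stein's threshold as a codimension

Claude

*Autonomous unpublished manuscript*

## Summary

Several normal mean vectors are to be estimated, and their common prior covariance matrix is known to have a given structure. We ask how many vectors are needed before some rule secures a fixed fraction of the Bayes savings throughout the structure. The answer is given for a family of semialgebraic structures which includes factor analysis and every linear structure containing the identity. Such a rule exists if and only if the data matrices compatible with a singular member of the structure form a set of codimension at least three. It can then be chosen to dominate the maximum likelihood estimator. The minimax relative savings loss is found exactly for patterns of zero covariances and for stationary priors. Zeros which leave the co-ordinates connected do not reduce it, and neither does stationarity of a vector series.

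*Some key words:* Empirical Bayes; Relative savings loss; Linear covariance structure; Stationary series; Factor analysis; Superharmonic prior; Stein's estimator.

## 1. Introduction

Consider $k$ independent problems in which

$$x_i\mid\theta_i\sim\mathcal N_p(\theta_i,I),\qquad \theta_i\sim\mathcal N_p(0,A)\qquad(i=1,\ldots,k).\tag{1·1}$$

Let $X$ and $\theta$ be the $p\times k$ matrices with columns $x_i$ and $\theta_i$, and put $n=pk$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix. A rule $\delta$ has risk $R(\theta,\delta)=n^{-1}E_\theta|\delta-\theta|^2$, whose average over the prior is $R(A,\delta)$. The maximum likelihood estimator $\delta^0=X$ has risk 1. The Bayes rule $\delta^*=(I-B)X$, where $B=(A+I)^{-1}$, saves $\operatorname{tr}(B)/p$. The fraction of these savings forfeited by $\delta$ is its relative savings loss,

$$RSL(A,\delta)=\frac{R(A,\delta)-R(A,\delta^*)}{R(A,\delta^0)-R(A,\delta^*)}.\tag{1·2}$$

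Efron & Morris (1972) showed that for $k\ge p+2$ the rule

$$\delta^1=\{I-(k-p-1)(XX')^{-1}\}X\tag{1·3}$$

dominates $\delta^0$ and has relative savings loss $(p+1)/k$ for all $A$. They compared it with the James–Stein rule applied to each co-ordinate. That rule needs only $k\ge3$, and loses only $2/k$ if $A$ is diagonal.

Most prior information falls between these two cases. If $A$ is known to lie in a class $\mathcal A$, the best available guarantee is

$$\rho_k=\inf_\delta\ \sup_{A\in\mathcal A}RSL(A,\delta).\tag{1·4}$$

Always $\rho_k\le1$, and equality means that no rule can promise any fixed share of the Bayes savings. What takes the place of the conditions $k\ge3$ and $k\ge p+2$, and of the values $2/k$ and $(p+1)/k$?

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. We call a nonempty semialgebraic set $\mathcal A$ of nonnegative definite matrices a *structure* if it has two properties.

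(i) If $A\in\mathcal A$, $c>0$ and $s\ge0$, then $cA+sI\in\mathcal A$.

(ii) There is a constant $C_0$ such that to each $A\in\mathcal A$ corresponds a singular $A_0\in\mathcal A$ with $\operatorname{tr}(PA)\le C_0\lambda_{\min}(A)$, where $P$ is the orthogonal projection on the null space of $A_0$.

Property (ii) holds with $C_0=p$ if $A-\lambda_{\min}(A)I$ always belongs to $\mathcal A$. In particular, the nonnegative definite members of any linear space of symmetric matrices containing $I$ form a structure. Define

$$Z=\{A_0\Gamma:\ A_0\in\mathcal A\text{ singular},\ \Gamma\in\mathbb R^{p\times k}\},\qquad \kappa=n-\dim Z.\tag{1·5}$$

Thus $Z$ consists of the data matrices whose columns all lie in the range of some singular member of $\mathcal A$. Our main result, proved in §§ 2 and 3, is that for every structure

$$\rho_k<1\quad\text{if and only if}\quad\kappa\ge3.\tag{1·6}$$

When $\kappa\ge3$, a fixed share of the savings is obtained by a generalized Bayes rule which also dominates $\delta^0$. Diagonal matrices give $\kappa=k$ and unrestricted matrices give $\kappa=(k-p+1)^+$, so the two classical conditions are the same condition.

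Sections 4 to 6 concern the value of $\rho_k$ for linear structures, and § 7 treats two nonlinear ones. Table 1 collects the examples.

Table 1. *Minimax relative savings loss*

| Structure of $A$ | Least $k$ with $\rho_k<1$ | $\rho_k$ from that $k$ onward |
|---|---|---|
| Prescribed zeros, largest connected set of co-ordinates of size $b$ | $b+2$ | $(b+1)/k$ |
| Stationary scalar series | $\lceil p/2\rceil+2$ | $(\lceil p/2\rceil+1)/k$ |
| Stationary series of two or more variables | $p+2$ | $(p+1)/k$ |
| $A_1\otimes I+I\otimes A_2$, of orders $p_1,p_2$ | $p_1+p_2+1$ | $(p_1+p_2)/k+O(k^{-3/2})$ |
| Rank at most $m<p$, plus a multiple of $I$ | $m+\lceil 3/(p-m)\rceil$ | at least $m/k+2/\{k(p-m)\}$ |
| Factor analysis with $m<p$ factors | $m+3$ | at least $(m+2)/k$ |

The number of unknown parameters is a poor guide to these values. With $p=30$ and $k=20$, a diagonal $A$ has $\rho_k=0.1$. A stationary $A$, which also has 30 parameters, has $\rho_k=0.8$. A tridiagonal $A$, with 59 parameters in place of the unrestricted 465, has $\rho_k=1$. These are worst-case statements, and structure may well help at a particular $A$.

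The minimax values for $p=1$ and for unrestricted $A$ are due to Efron & Morris (1973, 1976). Later work on this loss, such as that of Chakraborty & Xue (2026), concentrates on rotation invariant rules. Our dominating rule rests on the superharmonic priors of Stein (1981). Its closest predecessors shrink toward finitely many subspaces (George, 1986) or toward the matrices of deficient rank (Matsuda & Komaki, 2015). Brown (1971) explained the role of dimension three through recurrence of diffusions. The sample size needed for a structured maximum likelihood estimate of a covariance matrix to exist has been studied by Fuhrmann & Miller (1988), Uhler (2012) and Gross & Sullivant (2018). That question asks whether an exceptional set of data has measure zero, whereas (1·6) depends on its codimension and applies to all estimators.

Standard facts about semialgebraic sets and their dimension are taken from Bochnak, Coste & Roy (1998, Chapter 2).

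## 2. A lower bound for the relative savings loss

Any rule can be written $\delta=X-g(X)$. The posterior mean of $\theta$ is $X-BX$, and $E_A|BX|^2=k\operatorname{tr}(B)$. Hence, as in Lemma 1 of Efron & Morris (1972),

$$RSL(A,\delta)=\frac{E_A|g(X)-BX|^2}{k\operatorname{tr}(B)}.\tag{2·1}$$

We shall take $A+I$ to be a large random singular matrix plus a random multiple $sI$ of the identity. The data then lie near $Z$, and only the directions normal to $Z$ offer any savings. The first lemma evaluates the savings in those directions.

Throughout this section $s$ is uniform on $[1,T]$. Let $V$, given $s$, be $\mathcal N_\kappa(0,sI)$, and put

$$J_\kappa(T)=E|E(V/s\mid V)|^2,\qquad J_0(T)=0.$$

**Lemma 1.** *As $T\to\infty$, $J_\kappa(T)/E(1/s)\to(\kappa-2)^+$.*

*Proof.* Let $\kappa\ge1$ and $t=|V|^2$. Given $V$, the variable $y=t/s$ has density proportional to $y^{\kappa/2-2}e^{-y/2}$ on $[t/T,t]$. Call its mean $\mu_T(t)$. Then $J_\kappa(T)=E\{\mu_T(t)/s\}$, and the substitution $s=T^u$ gives

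$$\frac{J_\kappa(T)}{E(1/s)}=\int_0^1E\{\mu_T(T^u\chi^2_\kappa)\}\,du.\tag{2·2}$$

For $0<u<1$ the range of $y$ expands to $(0,\infty)$. The mean therefore tends to $\kappa-2$ if $\kappa\ge3$. If $\kappa\le2$ it tends to zero, because the normalizing integral diverges at the origin.

The density of $y-t/T$ has a nonincreasing ratio to that of $\chi^2_{\kappa+2}$. Hence $\mu_T(T^u\chi^2_\kappa)\le\chi^2_\kappa+\kappa+2$, and dominated convergence applies in (2·2). ∎

The second lemma shows that curvature does not matter. It is a small-noise calculation of the kind studied by Wu & Verdú (2011), here with an unknown noise level.

**Lemma 2.** *Let the law of $Y\in\mathbb R^n$ be a countable mixture of laws, each absolutely continuous on a smooth submanifold of codimension $\kappa$. Let $Y$, $s$ and $G\sim\mathcal N_n(0,I)$ be independent, and put $X_c=cY+s^{1/2}G$. Then*

$$\limsup_{c\to\infty}E|E(s^{-1/2}G\mid X_c)|^2\le J_\kappa(T).\tag{2·3}$$

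*Proof.* Fix $0<\eta\le1$. By subdividing, we may suppose that each component is, after a rotation, the law of $(u,\psi(u))$. Here $u$ has a density $f$ on $\mathbb R^{n-\kappa}$, and $\psi$ has Lipschitz constant $\eta$ on that whole space.

Conditioning on the component as well as on $X_c$ can only increase the mean square in (2·3), and for each component that mean square is at most $n$. It is therefore enough to prove (2·3) for one component, up to an error which depends only on $\eta$, $n$ and $T$ and vanishes with $\eta$.

Split $s^{1/2}G=(\xi,\zeta)$ conformably, and define

$$U=u+\xi/c,\qquad V=\zeta+c\{\psi(u)-\psi(U)\},\qquad W=(\xi,V)/s.$$

Since $X_c=(cU,\ c\psi(U)+V)$, observing $X_c$ is equivalent to observing $(U,V)$. Also $|V-\zeta|\le\eta|\xi|$, so $W$ differs from $s^{-1/2}G$ by at most $\eta n^{1/2}$ in root mean square.

Let $\phi_s$ be the $\mathcal N_\kappa(0,sI)$ density. Given $(s,\xi)$, the pair $(U,V)$ has density

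$$f(U-\xi/c)\,\phi_s\{V-e(U,\xi)\},\qquad |e(U,\xi)|\le\eta|\xi|.$$

Its $L^1$ distance from $f(U)\phi_s(V)$ is at most $\|f(\cdot-\xi/c)-f\|_1+\eta|\xi|$. Call the law of $(s,\xi,U,V)$ with this second conditional density the flat law. By continuity of translation in $L^1$, the $L^1$ distance between the true and flat laws has upper limit at most $\eta(nT)^{1/2}$ as $c\to\infty$. Under the flat law,

$$E(W\mid U,V)=(0,\ E(V/s\mid V)),$$

which has mean square $J_\kappa(T)$.

It remains to compare the mean squares under the two laws. Under both, $E|W|^4$ is bounded in terms of $n$. Setting $W$ to zero when $|W|>\eta^{-1/4}$ therefore changes it, and its conditional mean, by $O(\eta^{1/4})$ in root mean square. For the truncated variable,

$$E|E(W\mid U,V)|^2=\sup_h E(2h'W-|h|^2),$$

where the supremum may be restricted to functions $h(U,V)$ with $|h|\le\eta^{-1/4}$. The values under the two laws thus differ by at most $3\eta^{-1/2}$ times their $L^1$ distance. In the limit this is $O(\eta^{1/2})$, as required. ∎

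**Theorem 1.** *Let $\mathcal A$ satisfy* (i), *and let $M\subset\mathcal A$ be a connected analytic manifold of matrices with common nullity $r\ge1$. Let $n-\kappa_M$ be the greatest rank of the differential of $\Phi(A_0,\Gamma)=A_0\Gamma$ on $M\times\mathbb R^{p\times k}$. Then*

$$\rho_k\ge1-\frac{(\kappa_M-2)^+}{kr}.\tag{2·4}$$

*Proof.* Draw $A_0$ from a density on $M$, and let $P$ project on its null space. Given $A_0$, let the columns of $\Gamma$ be independent $\mathcal N_p\{0,(A_0+P)^{-1}\}$. The columns of $Y=A_0\Gamma$ are then conditionally independent $\mathcal N_p(0,A_0)$.

By analyticity, $\Phi$ has its greatest rank on an open set of full measure. By the constant rank theorem, that set is covered by countably many neighbourhoods on each of which $\Phi$ is a submersion onto a manifold of codimension $\kappa_M$. So $Y$ satisfies the hypothesis of Lemma 2.

Take $s$ and $G$ independent of $(A_0,\Gamma)$, and put $A=c^2A_0+(s-1)I\in\mathcal A$. Given $(A_0,s)$, the matrix $X_c$ has the marginal distribution of the data under (1·1). Moreover,

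$$E(s^{-1/2}G\mid X_c,A_0,s)=BX_c,\qquad \operatorname{tr}(B)\ge r/s.$$

Suppose a rule has $RSL\le1-\epsilon$ throughout $\mathcal A$, where $\epsilon>0$. By (2·1), $E_A|g|^2\le4n$ and

$$\epsilon k\operatorname{tr}(B)\le E_A\{2\operatorname{tr}(g'BX)-|g|^2\}.$$

Averaging over $(A_0,s)$ gives

$$\epsilon krE(1/s)\le E\{2\operatorname{tr}(g's^{-1/2}G)-|g|^2\}\le E|E(s^{-1/2}G\mid X_c)|^2.$$

Let $c\to\infty$ and then $T\to\infty$. Lemmas 2 and 1 yield $\epsilon kr\le(\kappa_M-2)^+$. ∎

## 3. A rule which shrinks toward $Z$

Suppose now that $\kappa\ge3$. Let $d(x)$ be the distance from $x\in\mathbb R^n$ to $Z$, and define

$$w(y)=\{1+d(y)\}^{-5/2},\qquad h(\theta)=\int|\theta-y|^{2-n}w(y)\,dy.\tag{3·1}$$

Let $\delta^Z$ be the generalized Bayes rule for the prior density $h$. Potentials of powers of a distance function are a familiar device in the theory of Hardy's inequality; see Aikawa (1991) and Lehrbäck (2017).

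We use the following bound on the volume of a tube (Wongkew, 1993; Basu & Lerario, 2023, Theorem 1.1). For a real algebraic set of codimension at least three there is a constant $C$ such that, in any ball of any radius $R$, the fraction of points within $\epsilon\le R$ of the set is at most $C(\epsilon/R)^3$. This applies to $Z$, since a semialgebraic set lies in an algebraic set of the same dimension. In this section $c$ and $C$ denote positive constants, not always the same, which depend only on $\mathcal A$ and $k$.

**Theorem 2.** *If $\kappa\ge3$, then $h$ is bounded and superharmonic, and for all $\theta$*

$$R(\theta,\delta^Z)\le1-cE_\theta\{1+d(X)\}^{-2}.\tag{3·2}$$

*Proof.* Since $5/2<3$, the tube bound shows that the average of $d^{-5/2}$ over any ball of radius $R$ is at most $CR^{-5/2}$. If the ball has centre $x$ and $R\le\frac12\{1+d(x)\}$, then $w\le Cw(x)$ throughout it. Together these facts bound the average of $w$ over any ball with centre $x$ by $C\{1+d(x)+R\}^{-5/2}$. Summing over dyadic shells about $x$, we obtain

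$$h(x)\le C\sum_{j=-\infty}^{\infty}2^{2j}\{1+d(x)+2^j\}^{-5/2}\le C\{1+d(x)\}^{-1/2}.$$

As $h$ is a Newtonian potential, $-\nabla^2h$ is a positive multiple of $w$.

Let $\bar h$ be the convolution of $h$ with the standard normal density. The ratio $\{1+d(x+z)\}/\{1+d(x)\}$ lies between $(1+|z|)^{-1}$ and $1+|z|$. It follows that

$$\bar h\le C(1+d)^{-1/2},\qquad-\nabla^2\bar h\ge c(1+d)^{-5/2}.\tag{3·3}$$

The rule is $\delta^Z=X+\nabla\log\bar h(X)$. The derivatives of $\bar h$ are bounded and $\bar h(x)\ge c(1+|x|)^{2-n}$, so the derivatives of $\log\bar h$ have polynomial growth. The risk identity of Stein (1981) therefore applies:

$$nR(\theta,\delta^Z)=n+E_\theta\left(\frac{2\nabla^2\bar h}{\bar h}-\frac{|\nabla\bar h|^2}{\bar h^2}\right).$$

Substitution of (3·3) gives (3·2). ∎

**Theorem 3.** *For any structure and any $k\ge1$ the following are equivalent:*

(a) $\rho_k<1$;

(b) $\kappa\ge3$;

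(c) *some generalized Bayes rule has $R(\theta,\delta)<1$ for all $\theta$ and $\sup_{A\in\mathcal A}RSL(A,\delta)<1$.*

*Proof.* The singular members of $\mathcal A$ form a finite union of connected semialgebraic analytic manifolds $M$, on each of which the nullity is constant. The set $Z$ is the union of the corresponding images of $\Phi$. By the constant rank theorem and Sard's theorem, each image has dimension $n-\kappa_M$. Hence $\kappa_M=\kappa$ for some $M$, and Theorem 1 shows that (a) implies (b).

Assume (b). Given $A\in\mathcal A$, take $A_0$ and $P$ from property (ii). The matrix $(I-P)X$ belongs to $Z$, so

$$E_A\{d(X)^2\}\le k\operatorname{tr}\{P(A+I)\}\le C\{1+\lambda_{\min}(A)\}.$$

By (3·2) and Jensen's inequality,

$$1-R(A,\delta^Z)\ge\frac{c}{1+\lambda_{\min}(A)}\ge\frac{c\operatorname{tr}(B)}{p}.$$

Thus $RSL(A,\delta^Z)\le1-c$, and (c) holds. Clearly (c) implies (a). ∎

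The constant in this argument may be very small. Rules with good constants are given for linear structures in §§ 5 and 6.

## 4. Linear structures

Let $\mathcal L$ be a linear space of symmetric matrices containing $I$, and let $\mathcal A$ consist of its nonnegative definite members. These are the linear covariance models of Anderson (1973). Call $a$ a *least eigenvector* if it belongs to the smallest eigenvalue of some $H\in\mathcal L$ and that eigenvalue is simple. Write $\mathcal La=\{Ka:K\in\mathcal L\}$, and define

$$D=\max\{\dim\mathcal La:\ a\text{ is a least eigenvector}\}.\tag{4·1}$$

**Theorem 4.** *If a least eigenvector exists, then for every $k$*

$$\rho_k\ge\min\{1,(D+1)/k\}.\tag{4·2}$$

*If the matrices with simple smallest eigenvalue are dense in $\mathcal L$, then $\kappa=(k-D+1)^+$, and $\rho_k<1$ if and only if $k\ge D+2$.*

*Proof.* Choose $H$ whose least eigenvector attains (4·1). Near $H-\lambda_{\min}(H)I$, the function $\lambda_{\min}$ is analytic on $\mathcal L$ and has derivative 1 in the direction $I$. Its zeros there form an analytic manifold of matrices of nullity one. Let $M$ be the connected piece through that point.

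At $A_0\in\mathcal M$ with null vector $a$, the tangent space of $M$ is $\{K\in\mathcal L:a'Ka=0\}$. The differential of $\Phi$ is

$$(K,\dot\Gamma)\mapsto K\Gamma+A_0\dot\Gamma.$$

The second term fills the space $\{Y:a'Y=0\}$, of dimension $(p-1)k$. The remaining rank is the dimension of the set of vectors $\Gamma'Ka$. Now $Ka$ ranges over $\mathcal La\cap a^\perp$, which has dimension $\dim\mathcal La-1$ because $a\in\mathcal La$. The greatest rank is therefore $(p-1)k+\min(k,D-1)$. So $\kappa_M=(k-D+1)^+$, and (4·2) follows from Theorem 1. It also follows that $\kappa\le(k-D+1)^+$.

For the reverse inequality, let $\mathcal K$ be the semialgebraic set of unit least eigenvectors. As a function of $H$, such a vector has differential

$$K\mapsto-\{H-\lambda_{\min}(H)I\}^{\dagger}Ka,$$

where the dagger denotes the Moore–Penrose inverse. This map has rank $\dim\mathcal La-1$. Hence $\mathcal K$ and its closure have dimension at most $D-1$.

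Under the density assumption, every singular member of $\mathcal A$ has a null vector in the closure of $\mathcal K$. Every $X\in Z$ therefore satisfies $a'X=0$ for some $a$ in that closure, and so $\dim Z\le D-1+(p-1)k$. Theorem 3 completes the proof. ∎

The bound has a regression interpretation. Near a singular prior, one linear combination of the co-ordinates carries nearly all the savings. Locating it takes $D-1$ regression coefficients, each costing $1/k$, and its unknown variance costs a further $2/k$.

## 5. Zero covariances and stationary priors

**Theorem 5.** *For every $k\ge1$ we have $\rho_k=\min\{1,(b+1)/k\}$ in each of the following cases.*

(a) *The off-diagonal entries of $A$ vanish outside the edges of a given graph, and $b$ is the number of vertices in its largest connected component.*

(b) *The matrix $A$ is Toeplitz, and $b=\lceil p/2\rceil$.*

(c) *The matrix $A$ is symmetric block Toeplitz with blocks of order $q\ge2$, and $b=p$.*

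(d) *The space $\mathcal L$ is spanned by $I,H_1,\ldots,H_p$, and $b=p$. This holds for Lebesgue almost every choice of the symmetric matrices $H_j$.*

*For $k\ge b+2$ the value is attained by a rule which dominates $\delta^0$.*

*Proof.* In each case there is a fixed orthonormal basis in which all members of $\mathcal L$ are block diagonal, with blocks of order at most $b$. In (b) the two blocks correspond to the vectors which are symmetric and antisymmetric under reversal of the co-ordinates.

If $k\ge b+2$, apply (1·3) to each block separately. By Theorems 1 and 2 of Efron & Morris (1972), the resulting rule dominates $\delta^0$, and its relative savings loss is a weighted average of numbers not exceeding $(b+1)/k$. In view of (4·2), it remains to find a least eigenvector $a$ with $\dim\mathcal La\ge b$.

(a) Take $H$ to be the graph Laplacian on a largest component and the identity elsewhere. Its least eigenvector is the indicator of that component. Multiplication by diagonal matrices produces every vector supported on the component.

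(b) The case $p=1$ is covered by (a). Otherwise let $K_l$ have ones where $|i-j|=l$ and zeros elsewhere. By the Perron–Frobenius theorem, $-K_1$ has a least eigenvector $a$ with positive entries. For $i\le b$, the vector $K_{p-i}a$ is positive in position $i$ and zero in positions $i+1,\ldots,b$. These $b$ vectors are linearly independent.

(c) Index the co-ordinates by time $t=1,\ldots,\ell$ and variable $i=1,\ldots,q$. A member $K$ of $\mathcal L$ has entry $\gamma_{ij}(t-u)$ in position $\{(t,i),(u,j)\}$, subject only to $\gamma_{ij}(t)=\gamma_{ji}(-t)$.

Let $H$ have $\gamma_{21}(\ell-1)=\gamma_{12}(1-\ell)=1$ and all other values zero. It has just two nonzero entries. Its least eigenvector is $a=e_{(1,1)}-e_{(\ell,2)}$, where the $e$'s are co-ordinate vectors. For general $K$,

$$(Ka)_{(t,i)}=\gamma_{i1}(t-1)-\gamma_{i2}(t-\ell).$$

Given any vector $v$, take $\gamma_{11}(t-1)=v_{(t,1)}$. For $i\ge2$ take $\gamma_{i1}=0$ and $\gamma_{i2}(t-\ell)=-v_{(t,i)}$. These choices are compatible with the symmetry condition and give $Ka=v$.

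(d) Almost every $H_1$ has a least eigenvector $a$. For almost every choice of the other matrices, $a,H_2a,\ldots,H_pa$ are linearly independent. ∎

Thus $\delta^1$ remains minimax for the relative savings loss when $A$ is known to be tridiagonal, or to come from a stationary vector series, although it uses neither fact. For a scalar series, stationarity is worth exactly as much as symmetry under time reversal.

Zeros in $B$ behave differently from zeros in $A$. Suppose row $j$ of $B$ has its nonzero off-diagonal entries among $m_j$ known positions, with $k\ge m_j+3$. Given the other rows, row $j$ of $X$ is normal with covariance $I/B_{jj}$ and with mean in the span of those $m_j$ rows. James–Stein shrinkage toward that span contributes $(m_j+2)B_{jj}$ to the numerator of (2·1). A tridiagonal $B$ therefore has $\rho_k\le4/k$, whatever the value of $p$.

## 6. Large values of $k$

We next show that (4·2) can be sharp to first order even when no block decomposition is available. Let $\bar S=XX'/k$. Let $\hat\Sigma$ be the generalized least squares estimate of Browne (1974), which minimizes $|\bar S^{-1/2}(\bar S-H)\bar S^{-1/2}|$ over $H\in\mathcal L$. Put $\Omega=I-\bar S^{-1/2}\hat\Sigma\bar S^{-1/2}$ and

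$$\hat B=\bar S^{-1/2}\left(I+\frac{\Omega}{1+|\Omega|^2}\right)\bar S^{-1/2},\qquad\delta^{\mathcal L}=(I-\hat B)X.\tag{6·1}$$

This estimate of $B$ is close to $\hat\Sigma^{-1}$ when the structure fits, and returns to $\bar S^{-1}$ to within a fixed factor whether it fits or not.

**Theorem 6.** *Suppose that $\dim\mathcal Le\le\bar D$ for every eigenvector $e$ of every matrix in a dense subset of $\mathcal L$. There are constants $k_0$ and $C$, depending only on $p$, such that for $k\ge k_0$ the rule $\delta^{\mathcal L}$ dominates $\delta^0$ and*

$$\sup_{A\in\mathcal A}RSL(A,\delta^{\mathcal L})\le(\bar D+1)/k+Ck^{-3/2}.\tag{6·2}$$

*Proof.* Write $\hat B=F(\mathcal L,\bar S)$. The function $F$ is defined for every subspace of symmetric matrices. It is smooth in both arguments, and for nonsingular $N$ it satisfies

$$F(N\mathcal LN',N\bar SN')=(N')^{-1}F(\mathcal L,\bar S)N^{-1}.\tag{6·3}$$

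The subspaces of each dimension form a compact manifold. The derivatives of $F$ in its second argument are therefore bounded near $I$, uniformly in the subspace.

We first prove dominance. Let $g=\hat BX$, and let $e_j$ be the $j$th co-ordinate vector. The derivative of $\bar S$ with respect to the $j$th entry of $x_i$ is $(e_jx_i'+x_ie_j')/k$. Apply (6·3) with $N=\bar S^{-1/2}$. The derivative of the corresponding entry of $g$ then differs from $\hat B_{jj}$ by at most

$$C|\bar S^{-1/2}e_j|^2\,|\bar S^{-1/2}x_i|^2/k.$$

Summing over $i$ and $j$ gives $|\operatorname{div}g-k\operatorname{tr}(\hat B)|\le Cp\operatorname{tr}(\bar S^{-1})$.

Since $|\Omega|/(1+|\Omega|^2)\le\frac12$, we have $2\hat B-\hat B\bar S\hat B\ge\frac34\bar S^{-1}$. Also $|g|^2=k\operatorname{tr}(\hat B\bar S\hat B)$. Therefore

$$2\operatorname{div}g-|g|^2\ge(\tfrac34k-2Cp)\operatorname{tr}(\bar S^{-1}),\tag{6·4}$$

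which is positive for large $k$. For $k\ge p+2$, $E_\theta\operatorname{tr}(\bar S^{-1})$ is finite, and almost every line parallel to an axis avoids the matrices of deficient rank. Stein's identity is thus valid, and shows that the left side of (6·4) has expectation $n\{1-R(\theta,\delta^{\mathcal L})\}$.

For (6·2), put

$$\Sigma=A+I,\qquad\mathcal L_0=\Sigma^{-1/2}\mathcal L\Sigma^{-1/2},\qquad W=\Sigma^{-1/2}\bar S\Sigma^{-1/2}=I+\Delta.$$

Then $I\in\mathcal L_0$, and $kW$ is a standard Wishart matrix. With $F_0=F(\mathcal L_0,W)$, equations (2·1) and (6·3) give

$$RSL(A,\delta^{\mathcal L})=\operatorname{tr}[B\,E\{(F_0-I)W(F_0-I)\}]/\operatorname{tr}(B).$$

Let $\Pi$ be the orthogonal projection on $\mathcal L_0$. Differentiating the normal equations at $W=I$ shows that the least squares fit is $I+\Pi\Delta+O(|\Delta|^2)$. Hence $F_0=I-\Pi\Delta+O(|\Delta|^2)$ for $|\Delta|\le\frac12$, uniformly in $\mathcal L_0$.

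The event $|\Delta|>\frac12$ has probability $O(k^{-4})$, and always $(F_0-I)W(F_0-I)\le5W^{-1}+2W$. Both $W$ and $W^{-1}$ have bounded second moments for large $k$, so this event contributes $O(k^{-2})$.

Let $H_1,H_2,\ldots$ be an orthonormal basis of $\mathcal L_0$, and put $Q=\sum H_l^2$. The variables $\operatorname{tr}(H_l\Delta)$ are uncorrelated, with mean zero and variance $2/k$. Since $E|\Delta|^3=O(k^{-3/2})$, we obtain, uniformly in $A$,

$$RSL(A,\delta^{\mathcal L})=\frac{2\operatorname{tr}(BQ)}{k\operatorname{tr}(B)}+O(k^{-3/2}).\tag{6·5}$$

For a unit eigenvector $e$ of $\Sigma$,

$$e'Qe=\sum(e'H_le)^2+\sum|(I-ee')H_le|^2.$$

The first sum is $|\Pi(ee')|^2\le1$. The second is the sum of the squared singular values of the map $H\mapsto(I-ee')He$ on $\mathcal L_0$. This map has norm at most $2^{-1/2}$, because $H$ is symmetric. Its rank is $\dim\mathcal L_0e-1=\dim\mathcal Le-1$. Thus $2e'Qe\le\dim\mathcal Le+1$.

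Summing over an eigenbasis of $B$ gives $2\operatorname{tr}(BQ)\le(\bar D+1)\operatorname{tr}(B)$ for a dense set of positive definite $\Sigma\in\mathcal L$. By continuity it holds for all of them, and (6·2) follows. ∎

**Corollary 6.1.** *If the determinant is an irreducible real polynomial on $\mathcal L$, then $\rho_k<1$ exactly when $k\ge D+2$. As $k\to\infty$,*

$$\rho_k=(D+1)/k+O(k^{-3/2}),\tag{6·6}$$

*and this is achieved by a rule which dominates $\delta^0$.*

*Proof.* The polynomial $f(H,t)=\det(tI-H)$ is irreducible and monic in $t$. Its discriminant is therefore not identically zero, so the matrices with distinct eigenvalues are dense in $\mathcal L$. Theorem 4 applies.

Let $H$ be such a matrix, with eigenvalue $t$ and eigenvector $e$. The adjugate of $tI-H$ is a nonzero multiple of $ee'$. So $\dim\mathcal Le$ is the rank of the map $K\mapsto K\operatorname{adj}(tI-H)$ on $\mathcal L$.

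Each minor of order $D+1$ of this map is a polynomial in $(H,t)$ which vanishes when $t=\lambda_{\min}(H)$. Its resultant with $f$, taken in $t$, is thus identically zero. By irreducibility, $f$ divides the minor, which therefore vanishes at every eigenvalue. We may take $\bar D=D$ in Theorem 6. ∎

The equality $\bar D=D$ can also be checked directly. Let each $\theta_i$ be a $p_1\times p_2$ table with $A=A_1\otimes I+I\otimes A_2$. A dense set of matrices of this form have distinct eigenvalues, with eigenvectors $u\otimes v$. For these,

$$\mathcal L(u\otimes v)=\mathbb R^{p_1}\otimes v+u\otimes\mathbb R^{p_2}.$$

Hence $\bar D=D=p_1+p_2-1$, which gives the fourth line of Table 1.

## 7. Application to multiplicative interaction and factor analysis

Efron & Morris (1972, § 8) related their rule to the model of Mandel (1969), in which the interaction in a two-way table is a sum of a few products. A corresponding class of priors is

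$$A=\Lambda\Lambda'+sI,\qquad s\ge0,$$

where $\Lambda$ is $p\times m$ and $m<p$. This is a structure, since $A-\lambda_{\min}(A)I=\Lambda\Lambda'$. The set $Z$ consists of the matrices of rank at most $m$, so $\kappa=(p-m)(k-m)^+$. By Theorem 3,

$$\rho_k<1\quad\text{if and only if}\quad(p-m)(k-m)\ge3.\tag{7·1}$$

In words, three degrees of freedom must remain after fitting $m$ multiplicative terms. For a square table, where (1·3) is unavailable, this allows any $m\le p-2$. When (7·1) holds, Theorem 1 applied to the nonnegative definite matrices of rank $m$ gives $\rho_k\ge m/k+2/\{k(p-m)\}$.

In factor analysis, $sI$ is replaced by an arbitrary nonnegative diagonal matrix $\Psi$. Subtracting $\lambda_{\min}(A)I$ may now lead outside the class, so property (ii) needs a separate argument.

**Theorem 7.** *The matrices $A=\Lambda\Lambda'+\Psi$ with $m<p$ factors form a structure with $\kappa=(k-m)^+$. Hence $\rho_k<1$ if and only if $k\ge m+3$, whatever the value of $p$. In that case $\rho_k\ge(m+2)/k$.*

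*Proof.* The class is semialgebraic and satisfies (i). Call a nonzero vector sparse if it has at most $m+1$ nonzero entries. Every sparse $a$ spans the null space of a member of the class. To see this, let $\Lambda\Lambda'$ project on the vectors which vanish off the support of $a$ and are orthogonal to $a$. Let $\Psi$ be zero on that support and one elsewhere.

Now take any $A$ in the class, and a unit vector $v$ with $v'Av=\lambda_{\min}(A)$. Choose $j$ with $v_j^2\ge1/p$, and write $\Lambda_l$ for the rows of $\Lambda$. Minimize $\sum_{l\ne j}t_l$ over $t_l\ge0$ subject to the $m$ equations

$$\sum_{l\ne j}t_lv_l\Lambda_l=\sum_{l\ne j}v_l\Lambda_l.$$

The choice $t_l=1$ is feasible. A basic optimal solution therefore has at most $m$ nonzero entries, none exceeding $p$.

Put $a_j=v_j$ and $a_l=t_lv_l$ for $l\ne j$. Then $a$ is sparse, and

$$|a|^2\ge1/p,\qquad\Lambda'a=\Lambda'v,\qquad a'\Psi a\le p^2v'\Psi v.$$

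So $a'Aa/|a|^2\le p^3\lambda_{\min}(A)$, which proves (ii).

The same construction gives every singular member of the class a sparse null vector. Thus $Z$ is exactly the set of matrices having $m+1$ linearly dependent rows, and its codimension is $(k-m)^+$.

Finally, the class contains every nonnegative definite matrix made of an unrestricted block of order $m+1$ and a diagonal remainder. The lower bound follows from Theorem 5(a). ∎

We have not determined $\rho_k$ exactly for these two nonlinear structures, and Theorem 3 makes no assertion about classes which fail property (ii).
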